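# Lower bounds and generic finite termination for the second-order Taylor method for generalized equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geoffroy, Hilout and Piétrus proved that, under the Aubin property, some sequence generated by the second-order Taylor method converges cubically to a given solution $x^*$ of $0\in f(x)+G(x)$. We determine how far this can be improved for generic underdetermined equations. Let $G\equiv\{0\}$, let $f:\mathbb R^n\to\mathbb R^m$, $n>m$, have a locally Lipschitz second derivative, and put $N=\lceil n/(n-m)\rceil$. After almost any polynomial of degree at most three is added to $f$, two facts hold at almost every solution. Every sequence that starts in a generic direction and stays near $x^*$ satisfies a cubic *lower* bound during its first $N-1$ steps. Yet from every nearby point some sequence reaches $x^*$ *exactly* at step $N$.

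For semialgebraic $G$ and $f$ of class $C^4$, after the same kind of perturbation, all but countably many solutions can be reached in $\min\{n,m+1\}$ steps, and this number is optimal for $n\ge2$. Like the original theorem, these are existence results. Examples that persist under perturbation show that termination can fail for Newton's method, at corners of the solution set, and in infinite dimension.

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, $f:X\to Y$ a function and $G:X\rightrightarrows Y$ a set-valued map. We study the generalized equation

$$0\in f(x)+G(x).\tag{1}$$

Dontchev [5] linearized $f$ in (1) and obtained a quadratically convergent Newton sequence under the Aubin property. Geoffroy, Hilout and Piétrus [10] used instead the Taylor polynomial

$$T_x(x')=f(x)+\nabla f(x)(x'-x)+\tfrac12\nabla^2f(x)(x'-x)^2$$

and the relation

$$0\in T_{x_k}(x_{k+1})+G(x_{k+1}).\tag{2}$$

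They assume that $G$ has closed graph, that $\nabla^2f$ is $L$-Lipschitz near a solution $x^*$, and that $[T_{x^*}+G]^{-1}$ is $M$-pseudo-Lipschitz around $(0,x^*)$. They prove that, for any $C>ML/6$, every $x_0$ close enough to $x^*$ starts a sequence satisfying (2) and

$$\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^3.\tag{3}$$

Later papers treat Hölder second derivatives [12] and stability under perturbation [11]. Roubal and Valdman [15] recently obtained cubic convergence with two linear inclusions per step. None of these orders exceeds three. For a scalar equation with $f'(x^*)f'''(x^*)\ne0$, the order of (2) is exactly three [16], and no method that uses only evaluations of $f,f',f''$ has order above four, even with memory [2].

The Aubin property, however, allows non-isolated solutions. In that case (2) typically leaves a continuum of choices for $x_{k+1}$, and (3) describes one well-chosen sequence. The scalar results do not say how good the best sequence is. Neither do rates for a fixed selection rule, such as Zeng's for Newton's method [17]. For instance, if $f(v,w)=w-v^3$ and $G\equiv\{0\}$, then

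$$(v_0,w_0),\quad(0,v_0^3),\quad(0,0)$$

satisfies (2), so the origin is reached in two steps from anywhere.

We show that, locally, this behaviour is generic. For $m$ equations in $n>m$ unknowns, termination occurs after $\lceil n/(n-m)\rceil$ steps. Before that step, for sequences that stay near $x^*$, the exponent in (3) cannot be improved (Theorem 3.1). Termination also occurs at all but countably many solutions of a generic smooth problem with semialgebraic $G$ (Theorem 3.2). The cause is that the remainder of $T_x$ has odd degree. The corresponding statements for Newton's method are false.

As in [10], the construction of the sequence uses $x^*$. We do not obtain a finite algorithm, and there is no conflict with [2]. Nor do we claim that a terminating sequence satisfies (3) with $C$ close to $ML/6$.

The proofs treat the freedom in (2) as a control. Homogeneous approximations and degree arguments are standard tools for local controllability [3], and Nešić and Mareels [14] studied dead-beat control of odd polynomial systems. The use of stratifications to obtain generic properties of semialgebraic problems follows work such as [8]. We know of no earlier application of these ideas to the rate of (2).

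Section 2 collects the tools and the local assumptions. Section 3 states and proves the results, and Section 4 contains the examples.

## 2. Preliminaries and local assumptions

We write $B_r(x)$ for a closed ball. The spaces $\mathbb R^n$ carry the Euclidean norm, and $x^{(i)}$ is the $i$-th coordinate of $x$.

**Definition 2.1.** A map $F:Y\rightrightarrows X$ is *$M$-pseudo-Lipschitz*, or has the *Aubin property*, around a point $(\bar y,\bar x)$ of its graph if there are neighbourhoods $V$ of $\bar y$ and $U$ of $\bar x$ such that $\operatorname{dist}(x,F(y'))\le M\|y-y'\|$ for all $y,y'\in V$ and $x\in F(y)\cap U$.

When $G\equiv\{0\}$ and $\nabla f(x^*)$ is onto, the Lyusternik–Graves theorem [6] shows that $[T_{x^*}+G]^{-1}$ has this property around $(0,x^*)$.

**Definition 2.2.** A solution $x^*$ of (1) is *attainable in $N$ steps* if there are $\delta,C>0$ such that every $x_0\in B_\delta(x^*)$ starts a sequence that satisfies (2) and (3) and has $x_k=x^*$ for all $k\ge N$. It is *attainable* if this holds for some $N$.

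By (3), such a sequence stays in any prescribed ball around $x^*$ once $x_0$ is close enough to $x^*$.

The first lemma combines Borsuk's theorem [4, Theorem 4.1] with the homotopy invariance of the degree.

**Lemma 2.1.** *Let $\Omega\subset\mathbb R^l$ be a bounded, open, symmetric neighbourhood of $0$, and let $\Phi,\Theta:\overline\Omega\to\mathbb R^l$ be continuous. If $\Phi$ is odd and $\|\Theta-\Phi\|<\|\Phi\|$ on $\partial\Omega$ for some norm, then $\Theta$ has a zero in $\Omega$.*

The second is the main theorem of elimination theory [13, Chapter 2].

**Lemma 2.2.** *Consider finitely many homogeneous polynomials on $\mathbb C^l$ whose coefficients are polynomials in a parameter $b\in\mathbb C^s$. The set of $b$ for which they have a common nonzero root is algebraic.*

We also use standard facts about semialgebraic sets [1, 7]. Sets defined by first-order formulas from semialgebraic data are semialgebraic. A semialgebraic set is a finite union of $C^1$ submanifolds, and it is finite if it is countable. If a semialgebraic map has image of dimension at most $a$ and fibres of dimension at most $b$, then its domain has dimension at most $a+b$.

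**Lemma 2.3.** *A semialgebraic subset of $\mathbb R^n\times\mathbb R^m$ is a finite union of semialgebraic sets $S$ of the following kind. There are a semialgebraic $C^1$ submanifold $Z\subset\mathbb R^n$ of dimension $\nu$ and a semialgebraic $C^1$ map $H$ from a neighbourhood of $S$ to $\mathbb R^q$, $0\le q\le m$, such that $\nabla_zH$ is onto and $S$ coincides with $\{(x,z):x\in Z,\ H(x,z)=0\}$ near each of its points. In particular $\dim S=\nu+m-q$.*

*Proof.* Take a $C^1$ cell decomposition [7, Chapter 7, (3.2)]. A cell $S$ is built over a cell $Z\subset\mathbb R^n$ by adding the coordinates of $z$ one at a time. Each new coordinate either ranges over an open band or is a $C^1$ function of the earlier ones. Let $I$ and $J$ index these two kinds of coordinates. Then $S$ is the graph of a $C^1$ map $z_J=g(x,z_I)$ over a relatively open subset of $Z\times\mathbb R^I$. By the definition of a $C^1$ cell, $g$ extends to a semialgebraic $C^1$ map on an open set. Take $H=z_J-g(x,z_I)$. ∎

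The local analysis at a solution $x^*$ uses the following assumptions.

**(A1)** $f$ is of class $C^2$ near $x^*$, and $\nabla^2f$ is Fréchet differentiable at $x^*$.

**(A2)** There are a finite-dimensional $C^1$ submanifold $Z$ of $X$ through $x^*$, an open neighbourhood $O$ of $(x^*,-f(x^*))$, and a $C^1$ map $H:O\to\mathbb R^q$, $q\ge1$, vanishing at that point, such that
$$\Gamma:=\{(x,z)\in O:\ x\in Z,\ H(x,z)=0\}\subset\operatorname{graph}G.$$

**(A3)** $\Gamma=O\cap\operatorname{graph}G$.

Only the lower bound needs (A3). For $X=\mathbb R^n$, $Y=\mathbb R^m$ and $G\equiv\{0\}$, both (A2) and (A3) hold with $Z=X$ and $H(x,z)=-z$.

## 3. Convergence analysis

Let $\mathcal P$ be the space of polynomial maps $\mathbb R^n\to\mathbb R^m$ of degree at most three, with Lebesgue measure. In the two theorems below, (1) and (2) are taken with $f+P$ in place of $f$.

**Theorem 3.1.** *Let $n>m\ge1$ and $G\equiv\{0\}$, and let $f:\mathbb R^n\to\mathbb R^m$ have a locally Lipschitz second derivative. Put*
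$$N=\left\lceil\frac n{n-m}\right\rceil.$$
*For almost every $P\in\mathcal P$, and for almost every solution $x^*$ with respect to the Hausdorff measure $\mathcal H^{n-m}$, the derivative $\nabla(f+P)(x^*)$ is onto and the following hold.*

*(i) For almost every unit vector $u$ there are $c,\rho>0$ with this property. If $1\le k\le N-1$, the points $x_0,\dots,x_k\in B_\rho(x^*)$ satisfy (2), $x_0\ne x^*$, and*
$$\left\|\frac{x_0-x^*}{\|x_0-x^*\|}-u\right\|\le\rho,\tag{4}$$
*then*
$$\|x_k-x^*\|\ge c\,\|x_{k-1}-x^*\|^3.\tag{5}$$

*(ii) The solution $x^*$ is attainable in $N$ steps, and not in fewer.*

The hypotheses of [10] hold at these solutions. So if $x_0=x^*+tu$ with $t\downarrow0$, the least error that $k$ steps inside $B_\rho(x^*)$ can achieve is of exact order $t^{3^k}$ for $k<N$, and is zero for $k\ge N$.

**Theorem 3.2.** *Let $G:\mathbb R^n\rightrightarrows\mathbb R^m$ have a semialgebraic graph and let $f:\mathbb R^n\to\mathbb R^m$ be of class $C^4$. For almost every $P\in\mathcal P$, all solutions outside an at most countable set are attainable in $\min\{n,m+1\}$ steps. The exceptional set is finite if $f$ is semialgebraic. It is empty if $G\equiv\{0\}$ and $n\ge m+2$.*

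We prepare the proofs with some notation. Assume (A1) and (A2), and let $E$ be the tangent space of $Z$ at $x^*$. With the derivatives of $H$ taken at $(x^*,-f(x^*))$, define

$$Au=\nabla_xH\,u-\nabla_zH\,\nabla f(x^*)u\quad(u\in E),\qquad B(u)=\tfrac16\nabla_zH\,\nabla^3f(x^*)u^3\quad(u\in X).\tag{6}$$

The next three notions make sense for any linear map $A:E\to\mathbb R^q$ and any $B$ in the space $\mathcal C(E)$ of homogeneous cubic maps $E\to\mathbb R^q$. Let $N\ge2$.

- A *chain* is a tuple $(u_0,\dots,u_k)$ in $E$ such that $Au_j=B(u_{j-1})$ for $1\le j\le k$.
- An *$N$-frame* is a family of subspaces $E_1,\dots,E_{N-1}$ of $E$, with $\sum_j\dim E_j=Nq$, such that the only chain $(0,u_1,\dots,u_{N-1},0)$ with $u_j\in E_j$ is zero.
- A nonzero vector $u\in E$ is *$N$-slow* if the only chain $(u_0,\dots,u_{N-1})$ with $u_0\in\mathbb Ru$ and $u_{N-1}=0$ is zero.

Chains describe (2) to leading order, by the following expansion.

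**Lemma 3.1.** *Under (A1), as $x,x'\to x^*$,*
$$T_x(x')=f(x^*)+\nabla f(x^*)(x'-x^*)+\tfrac16\nabla^3f(x^*)(x-x^*)^3+o\big(\|x-x^*\|^3+\|x'-x^*\|\big).$$

*Proof.* Take $x^*=0$. The trilinear map $\nabla^3f(0)$ is symmetric. Write $f=p+g$, where $p$ is the cubic Taylor polynomial of $f$ at $0$. Then $\|\nabla^2g(x)\|=o(\|x\|)$, and integration gives $\|\nabla g(x)\|=o(\|x\|^2)$ and $\|g(x)\|=o(\|x\|^3)$. Hence $g$ contributes $o((\|x\|+\|x'\|)^3)$ to $T_x(x')$. The contribution of $p$ is exactly
$$p(x')-\tfrac16\nabla^3f(0)(x'-x)^3=f(0)+\nabla f(0)x'+\tfrac16\nabla^3f(0)x^3+O\big(\|x'\|^2+\|x\|^2\|x'\|\big).\qquad∎$$

Until the end of the proof of Proposition 3.2 we translate so that $x^*=0$. Choose a local parametrization $\varphi$ of $Z$ by a neighbourhood of $0$ in $E$, with $\varphi(w)=w+o(\|w\|)$, and put
$$\Psi(x,w)=H\big(\varphi(w),-T_x(\varphi(w))\big).$$
This map is continuous near $(0,0)$, and Lemma 3.1 gives
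$$\Psi(x,w)=Aw-B(x)+o(\|x\|^3+\|w\|).\tag{7}$$

Call $(x_0,\dots,x_k)$ a *run* if $x_j=\varphi(w_j)$ and $\Psi(x_{j-1},w_j)=0$ for $1\le j\le k$. By (A2), every run satisfies (2). Under (A3), conversely, every finite sequence that satisfies (2) and lies close enough to $0$ is a run.

**Lemma 3.2.** *Let $(x_0^i,\dots,x_k^i)$, $i=1,2,\dots$, be nonzero runs tending to zero, and set $t_i=\max_j\|x_j^i\|^{1/3^j}$. Suppose that $x_0^i/t_i\to u_0\in E$. Then, along a subsequence, $x_j^i/t_i^{3^j}$ and $w_j^i/t_i^{3^j}$ have a common limit $u_j$ for $1\le j\le k$, and $(u_0,\dots,u_k)$ is a nonzero chain.*

*Proof.* We have $x_j^i=w_j^i+o(\|w_j^i\|)$ and $\|x_j^i\|\le t_i^{3^j}$. Since $E$ is finite-dimensional, the common limits exist along a subsequence. The definition of $t_i$ gives $\max_j\|u_j\|=1$. Dividing $\Psi(x_{j-1}^i,w_j^i)=0$ by $t_i^{3^j}$ and using (7), we obtain $Au_j=B(u_{j-1})$. ∎

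The next two propositions hold in arbitrary real Banach spaces.

**Proposition 3.1.** *Assume (A1) and (A2). If $(A,B)$ has an $N$-frame, then $x^*$ is attainable in $N$ steps.*

*Proof.* On $E_1\times\dots\times E_{N-1}$ define
$$\Phi(u_1,\dots,u_{N-1})=\big(Au_j-B(u_{j-1})\big)_{j=1}^N\in(\mathbb R^q)^N,\qquad\text{where }u_0=u_N=0.$$
Both spaces have dimension $Nq$. Give each the maximum of the norms of its factors, and let $\Omega$ be the open unit ball of the first. The map $\Phi$ is odd and vanishes only at $0$, so $\gamma:=\min_{\partial\Omega}\|\Phi\|>0$. Fix $\varepsilon>0$ such that $\|B(x)\|\le\gamma/2$ whenever $\|x\|\le\varepsilon$.

For $x_0=0$ we use the constant sequence. For small $x_0\ne0$, put $t=\|x_0\|/\varepsilon$. Given $(u_1,\dots,u_{N-1})\in\overline\Omega$ and $u_N=0$, set $w_j=t^{3^j}u_j$ and $x_j=\varphi(w_j)$ for $1\le j\le N$. Define the continuous map
$$\Theta(u_1,\dots,u_{N-1})=\big(t^{-3^j}\Psi(x_{j-1},w_j)\big)_{j=1}^N.$$
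Since $x_j=t^{3^j}(u_j+o(1))$, formula (7) gives
$$\Theta=\Phi-\big(B(x_0/t),0,\dots,0\big)+o(1)$$
as $\|x_0\|\to0$, uniformly on $\overline\Omega$. Thus $\|\Theta-\Phi\|<\gamma$ for all small $x_0$, and Lemma 2.1 provides a zero of $\Theta$.

This zero yields a run $(x_0,\dots,x_N)$ with $x_N=0$ and $w_j\in E_j$ for $1\le j<N$. The run tends to zero with $x_0$. Since $0$ solves (1), we may continue it by $x_k=0$ for $k>N$.

It remains to prove (3). If no pair $(\delta,C)$ works for these runs, there are a fixed $k\le N-2$ and runs of this kind, tending to zero, such that
$$\|x_{k+1}^i\|>i\,\|x_k^i\|^3.$$
Apply Lemma 3.2 to the tails $(x_k^i,\dots,x_N^i)$. Their scales satisfy $t_i\ge\|x_{k+1}^i\|^{1/3}$, so $x_k^i/t_i\to0$. We obtain a nonzero chain $(0,u_{k+1},\dots,u_{N-1},0)$ with $u_j\in E_j$. Placing $k$ zeros in front of it contradicts the definition of an $N$-frame. ∎

**Proposition 3.2.** *Assume (A1)–(A3), and let $u$ be an $N$-slow unit vector. Then there are $c,\rho>0$ such that (5) holds whenever $1\le k\le N-1$ and $x_0,\dots,x_k\in B_\rho(x^*)$ satisfy (2), $x_0\ne x^*$ and (4).*

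*Proof.* Suppose the assertion fails with $c=\rho=1/i$ for every $i$. Passing to a subsequence, we find a fixed $k\le N-1$ and nonzero runs tending to zero such that $x_0^i/\|x_0^i\|\to u$ and
$$\|x_k^i\|<\frac1i\|x_{k-1}^i\|^3\le\frac1i\,t_i^{3^k},$$
where $t_i$ is as in Lemma 3.2. Since $\|x_0^i\|\le t_i$, we may assume that $x_0^i/t_i$ converges to a multiple of $u$. Lemma 3.2 gives a nonzero chain with $u_0\in\mathbb Ru$ and $u_k=0$. Appending zeros up to the index $N-1$ contradicts the choice of $u$. ∎

We next show that frames and slow vectors exist generically for the same value of $N$.

**Proposition 3.3.** *Let $\dim E=\nu=q+d$ with $q,d\ge1$, let $A:E\to\mathbb R^q$ be onto, and put $N=\lceil\nu/d\rceil$. For every $B$ outside a proper algebraic subset of $\mathcal C(E)$, the pair $(A,B)$ has an $N$-frame and almost every vector of $E$ is $N$-slow.*

*Proof.* Choose coordinates in $E$ such that $(Au)^{(i)}=u^{(i+d)}$ for $1\le i\le q$. Put $r=Nd-\nu$, so that $0\le r<d$, and define
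$$E_1=\{u:\ u^{(i)}=0\text{ for }d-r<i\le d\},\qquad E_2=\dots=E_{N-1}=E.$$
Then $\sum_j\dim E_j=(N-1)\nu-r=Nq$.

We first examine, over $\mathbb C$, the cubic map given by $B_0(u)^{(i)}=(u^{(i)})^3$ for $1\le i\le q$. Its chains satisfy
$$u_j^{(i+d)}=\big(u_{j-1}^{(i)}\big)^3\qquad(1\le i\le q).$$
Group the entries $u_j^{(i)}$ into diagonals according to the value $\ell=i-jd$. Along a diagonal each entry is the cube of the preceding one. So a diagonal vanishes as soon as one of its entries does.

Consider a chain $(0,u_1,\dots,u_{N-1},0)$ with $u_j$ in the complexification of $E_j$. The diagonals with $\ell\ge1$ meet $u_0=0$. Those with $\ell\le-r$ meet $u_N=0$. Those with $-r<\ell\le0$ meet $u_1$ in a coordinate that vanishes on $E_1$. Hence the chain is zero.

Consider next a chain $(se_1,u_1,\dots,u_{N-1})$ with $u_{N-1}=0$, where $e_1$ is the first basis vector. The diagonals with $\ell\ge2$ meet $se_1$ in a zero entry. Those with $\ell\le1$ meet $u_{N-1}=0$, because $1+(N-1)d\le\nu$. Hence $s=0$ and the chain is zero.

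Now take a general $B$, and a general vector $u$ in place of $e_1$. In the two systems of chain equations, replace each free coordinate of $u_j$, $j\ge1$, by the $3^j$-th power of a new complex unknown. This does not affect the existence of a nonzero complex solution, and it makes the equation $Au_j=B(u_{j-1})$ homogeneous of degree $3^j$.

By Lemma 2.2, the parameters for which either system has a nonzero solution form an algebraic set. These two sets omit $B_0$ and $(B_0,e_1)$ respectively. So there are nonzero real polynomials $\Delta_1(B)$ and $\Delta_2(B,u)$ such that $(E_j)$ is an $N$-frame if $\Delta_1(B)\ne0$, and $u$ is $N$-slow if $\Delta_2(B,u)\ne0$. Exclude those $B$ for which $\Delta_1(B)=0$ or $\Delta_2(B,\cdot)\equiv0$. ∎

*Proof of Theorem 3.1.* Here $E=\mathbb R^n$ and $q=m$. Call a pair $(A,B)$ *good* if $A$ is onto, an $N$-frame exists, and the $N$-slow vectors are dense. The good pairs form a semialgebraic set, which has full measure by Proposition 3.3 and Fubini's theorem. For a good pair the slow vectors form a dense semialgebraic cone, so almost every unit vector is slow.

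By Rademacher's theorem, $\nabla^2f$ is differentiable on a Borel set $U\subset\mathbb R^n$ of full measure. Let $\mathcal P_0=\{P\in\mathcal P:P(0)=0\}$. For each $x\in U$, the map
$$P_0\longmapsto\Big(\nabla(f+P_0)(x),\ -\tfrac16\nabla^3(f+P_0)(x)\Big)$$
is an affine surjection from $\mathcal P_0$ onto the space of pairs. Let $\mathcal N$ consist of all $(x,P_0)$ for which $x\notin U$ or this pair is not good. By Fubini's theorem, $\mathcal N$ is a Borel null set.

The coarea formula [9, 3.2.11] implies that a null set in $\mathbb R^a$ meets almost every fibre of a locally Lipschitz map $\mathbb R^a\to\mathbb R^b$, $a>b$, in a set of $\mathcal H^{a-b}$-measure zero. Apply this to $\mathcal N$ and the map
$$(x,P_0)\longmapsto\big(P_0,\ f(x)+P_0(x)\big).$$
Its fibre over $(P_0,y)$ is a copy of the zero set of $f+P$, where $P=P_0-y$.

Thus, for almost every $P$ and $\mathcal H^{n-m}$-almost every zero $x^*$ of $f+P$, assumptions (A1)–(A3) hold and the pair (6) is good. Proposition 3.2 gives (i), and Proposition 3.1 gives attainability in $N$ steps. By (5), a sequence that starts as in (i) and stays in $B_\rho(x^*)$ has $x_k\ne x^*$ for $k\le N-1$. This completes (ii). ∎

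To pass from almost every solution to all but countably many, we need a bound on the codimension of the degenerate cubic maps.

**Proposition 3.4.** *Let $\dim E=q+d$ with $q,d\ge1$, and let $A:E\to\mathbb R^q$ be onto. The semialgebraic set $\mathcal B$ of those $B\in\mathcal C(E)$ for which $(A,B)$ has no $(q+1)$-frame has codimension at least $2d-1$.*

*Proof.* Let $F\subset E$ be a subspace with
$$\dim F=q+1,\qquad A(F)=\mathbb R^q.\tag{8}$$
A frame for $(A|_F,B|_F)$ is a frame for $(A,B)$. By Proposition 3.3 applied to $F$, the restrictions to $F$ of the elements of $\mathcal B$ therefore lie in a proper algebraic subset of $\mathcal C(F)$.

Suppose that $\mathcal B$ contains a $C^1$ submanifold $\mathcal M$ of codimension at most $2d-2$. We shall find $F$ satisfying (8) such that the restriction map $\mathcal M\to\mathcal C(F)$ is a submersion at some point. Its image then has an interior point, which is a contradiction.

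Fix an inner product on $E$, and give $\mathcal C(E)$ the Hilbert–Schmidt product of symmetric trilinear maps. For any subspace $F$, let $\pi_F$ be the orthogonal projection onto $F$, and put
$$\mathcal C_F=\{b\in\mathcal C(E):b=b\circ\pi_F\}.$$
Restriction to $F$ can be identified with $b\mapsto b\circ\pi_F$, which is the orthogonal projection onto $\mathcal C_F$. Let $V$ be the normal space of $\mathcal M$ at one of its points, so that $\dim V\le2d-2$. Restriction to $F$ is a submersion at that point exactly when $V_F:=V\cap\mathcal C_F$ is zero.

We claim that if $\dim F>q$ and $A(F)=\mathbb R^q$, then $F$ has a hyperplane $F'$ such that
$$A(F')=\mathbb R^q,\qquad\dim V_{F'}\le\max\{\dim V_F-2,\,0\}.$$
Applying this claim $d-1$ times, starting from $E$, finishes the proof.

We look for $F'$ of the form $F\cap\xi^\perp$ with $0\ne\xi\in F$. If $\xi$ is not orthogonal to the nonzero space $F\cap\ker A$, then $F=F'+(F\cap\ker A)$, so $A(F')=\mathbb R^q$. Such $\xi$ form a dense open subset of $F$. Moreover, every $b\in\mathcal C_{F'}$ belongs to $\mathcal C_F$ and satisfies $\nabla b(\xi)=0$. It is therefore enough to show that the linear map $b\mapsto\nabla b(\xi)$ on $V_F$ has rank at least $\min\{2,\dim V_F\}$ for some $\xi\in F$, since this condition is open in $\xi$.

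This is clear if $\dim V_F\le1$. Otherwise take independent $a,b\in V_F$, regard them as maps on $F$, and suppose that $\nabla a(\xi)$ and $\nabla b(\xi)$ are dependent for every $\xi\in F$. On a ball where $a\ne0$, Euler's identity $\nabla a(\xi)\xi=3a(\xi)$ shows that $\nabla a\ne0$. So $\nabla b=\mu\nabla a$ there, for a smooth scalar function $\mu$. Euler's identity then gives $b=\mu a$, and differentiating this gives $a\otimes\nabla\mu=0$. Hence $\mu$ is constant on the ball, which contradicts the independence of the polynomials $a$ and $b$. ∎

*Proof of Theorem 3.2.* Let $D=\dim\mathcal P$, and let $j_xf\in\mathcal P$ be the cubic Taylor polynomial at $0$ of $h\mapsto f(x+h)$. Since $f$ is of class $C^4$, the map
$$\mathcal J(x,P)=\big(x,\ j_xf+P(x+\cdot)\big)$$
is a $C^1$ diffeomorphism of $\mathbb R^n\times\mathcal P$. It is semialgebraic if $f$ is.

Decompose the graph of $G$ by Lemma 2.3. Fix one piece $S$, with its data $Z,H,\nu,q$, and put $d=\nu-q$. The set
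$$\Sigma=\{(x,R)\in\mathbb R^n\times\mathcal P:\ (x,-R(0))\in S\}$$
is semialgebraic, of dimension $(m+d)+(D-m)=D+d$. We define a semialgebraic subset $\Sigma'\subset\Sigma$ of exceptional points, in three cases.

If $d\le0$, let $\Sigma'=\Sigma$.

If $d\ge1$ and $q=0$, let $\Sigma'=\emptyset$.

If $d\ge1$ and $q\ge1$, associate with $(x,R)\in\Sigma$ the pair $(A,B)$ on $E=T_xZ$ given by (6). Here the derivatives of $H$ are taken at $(x,-R(0))$, and those of $f$ are replaced by the derivatives of $R$ at $0$. Let $\Sigma'$ be the set where $A$ is not onto or no $(q+1)$-frame exists. For fixed $(x,R(0))$, the map $R\mapsto(A,B)$ is an affine surjection onto the space of pairs, because $\nabla_zH$ is onto. The non-surjective linear maps $E\to\mathbb R^q$ have codimension $d+1$. Together with Proposition 3.4, this gives
$$\dim\Sigma'\le D+d-\min\{d+1,\,2d-1\}.$$

In all three cases $\dim\Sigma'\le D$, with strict inequality when $d\ge2$.

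Suppose that $\mathcal J(x^*,P)\in\Sigma\setminus\Sigma'$. If $q\ge1$, Proposition 3.1 shows that $x^*$ is attainable in $q+1$ steps. If $q=0$, then $G(x^*)$ contains a neighbourhood of $-(f+P)(x^*)$, so $x_1=x^*$ satisfies (2) for every $x_0$ near $x^*$. In both cases $q+1$ steps suffice. Also $q+1\le\min\{n,m+1\}$, since $q<\nu\le n$ and $q\le m$.

The set $\mathcal J^{-1}(\Sigma')$ is a finite union of $C^1$ manifolds of dimension at most $D$. Project them to $\mathcal P$. Those of dimension less than $D$ have null image. For those of dimension $D$, Sard's theorem in equal dimensions shows that almost every $P$ is a regular value, so its fibre is discrete. Hence, for almost every $P$, the set
$$\{x:\mathcal J(x,P)\in\Sigma'\}$$
is at most countable, and is empty when $d\ge2$. If $f$ is semialgebraic, this set is semialgebraic, and so finite.

Every solution $x^*$ satisfies $\mathcal J(x^*,P)\in\Sigma$ for one of the finitely many pieces. This proves the first two assertions. For $G\equiv\{0\}$ we use the single piece $\mathbb R^n\times\{0\}$, which has $d=n-m$. This proves the last one. ∎

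**Corollary 3.1.** *For all $n\ge2$ and $m\ge1$, the number $\min\{n,m+1\}$ in Theorem 3.2 cannot be lowered, even if $f$ is linear and the graph of $G$ is a linear subspace.*

*Proof.* Put $\nu=\min\{n,m+1\}$ and $q=\nu-1$. Let $f(x)=(x^{(1)},\dots,x^{(q)},0,\dots,0)$. Let $G(x)=\{0\}\times\mathbb R^{m-q}$ for $x\in\mathbb R^\nu\times\{0\}$, and $G(x)=\emptyset$ elsewhere.

For starting points in $\mathbb R^\nu\times\{0\}$, relation (2) is the Taylor method for the equation $g=0$, where $g:\mathbb R^\nu\to\mathbb R^q$ consists of the first $q$ components of the restriction of $f+P$. For small $P$ the zero set of $g$ contains a curve. The map sending $P$ to the induced perturbation of $g$ is a linear surjection, so Theorem 3.1 applies for almost every $P$, with $N=\nu$. Almost every point of the curve then fails to be attainable in fewer than $\nu$ steps. ∎

## 4. Obstructions to finite termination

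In the finite-dimensional examples, $n\ge2$.

**Example 4.1 (the perturbation is needed).** Let $f(x)=\xi+\xi^3$, where $\xi=x^{(1)}$, and $G\equiv\{0\}$. Relation (2) reads
$$\xi_{k+1}+\xi_{k+1}^3=(\xi_{k+1}-\xi_k)^3.$$
So $\xi_{k+1}=0$ forces $\xi_k=0$, and no solution is attainable.

The remaining obstructions persist under small perturbations.

**Example 4.2 (Newton's method).** Let $g(x)=\|x\|^2-1+P(x)$, with $P$ so small that $\nabla^2g\succeq I$ and $\|\nabla g\|\le5$ on $B_2(0)$. Suppose that $x^*,x,x'\in B_2(0)$ satisfy $g(x^*)=0$ and $g(x)+\nabla g(x)(x'-x)=0$. Then
$$\tfrac12\|x'-x\|^2\le g(x')\le5\|x'-x^*\|,$$
and therefore
$$\|x-x^*\|^2\le2\|x-x'\|^2+2\|x'-x^*\|^2\le28\,\|x'-x^*\|.$$
Thus every Newton sequence in $B_2(0)$ obeys a quadratic lower bound at every step and at every solution in that ball. In contrast, for $n\ge3$ and almost every such $P$, Theorem 3.2 shows that every solution is attainable in two steps of (2).

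**Example 4.3 (a corner of the solution set).** Let $K=\{x:x^{(2)},\dots,x^{(n)}\ge0\}$. Put $G(x)=\{0\}\subset\mathbb R$ on $K$ and $G(x)=\emptyset$ elsewhere, and let
$$g(x)=x^{(1)}-\big(x^{(1)}+\dots+x^{(n)}\big)^3+P(x).$$
For small $P$, the function $g$ has a zero $x^*$ near $0$ on the first coordinate axis, with $\|\nabla g(x^*)-e_1\|\le1/8$. The set $K$ is invariant under translation along $e_1$, and $\partial_1g(x^*)\ne0$. Hence the hypotheses of [10] hold at $x^*$, and $x^*$ is not an isolated solution.

Let $\Lambda=\{h\in K:h^{(1)}\ge-\|h\|/4\}$. The coordinates of a unit vector in $\Lambda$ have sum at least $(\sqrt{15}-1)/4$, and the cube of this number exceeds $1/3$. So, for small $P$,
$$-\tfrac16\nabla^3g(x^*)h^3\ge\tfrac14\|h\|^3\qquad(h\in\Lambda).$$

Consider a step of (2) from $x^*+h$ to $x^*+h'$, with $h\in\Lambda$. Then $h'\in K$. Near $x^*$ the remainder in Lemma 3.1 is at most $(\|h\|^3+\|h'\|)/8$, so
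$$h'^{(1)}+\tfrac14\|h'\|\ge\tfrac18\|h\|^3.$$
It follows that $h'\in\Lambda$ and $\|h'\|\ge\|h\|^3/10$. By induction, every sequence that starts in $x^*+\Lambda$ and stays near $x^*$ satisfies this cubic lower bound at all steps. Thus $x^*$ is not attainable. The exceptional set in Theorem 3.2 can therefore contain a non-isolated solution for all $P$ in an open set, even when the graph of $G$ is a convex polyhedron.

**Example 4.4 (infinitely many equations).** Let $X=\ell^2\times\ell^2$, $Y=\ell^2$ and $G\equiv\{0\}$. Choose a linear isometry $J$ from the Hilbert tensor product $X\otimes X\otimes X$ into $Y$, and set
$$f(x)=w+J(x\otimes x\otimes x),\qquad x=(v,w).$$
At $x^*=0$ the hypotheses of [10] hold with $M=1$ and $L=6$, and the solution set is locally an infinite-dimensional manifold. Since $\|J(x\otimes x\otimes x)\|=\|x\|^3$, Lemma 3.1 shows that every step of (2) near $0$ satisfies
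$$\|x_{k+1}\|\ge(1-o(1))\|x_k\|^3.$$
So no choice of sequence improves either the exponent in (3) or the constant $ML/6=1$.

Now add to $f$ any $C^3$ map whose third derivative has norm at most $3$, and call the sum $g$. Then $\frac16\|\nabla^3g(x)u^3\|\ge\frac12\|u\|^3$ for all $x$ and $u$. By Lemma 3.1, a lower bound of the form (5) holds for all steps near any zero of $g$. Hence no zero of $g$ is attainable.
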